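# Local UCB on a Graph: Traps and Fractional Iterates of the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph bandit problem, an agent walks on a connected graph and collects random rewards at the nodes. The simplest policy, Local UCB, steps to the neighbor with the highest upper confidence bound. It needs neither a map nor a planner, but in simulations it gets stuck at local maxima. We ask whether it really does, and how well it can be tuned. Almost surely, on every connected graph, it has the same asymptotic regret as UCB with unrestricted moves. Its expected regret is very different. With the usual bonus, the worst instances have regret $T/(\log T)^{\Theta(1)}$ on stars and cycles and $T/(\log\log T)^{\Theta(1)}$ on lines and grids, and no graph is worse. With the best exploration function, the regret has the order of the functional square root of $\log T$ on the first group and of its functional cube root on the second. If the horizon is known, the regret is logarithmic on every connected graph.

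## I. Introduction

The upper confidence bound (UCB) rule for the multi-armed bandit (MAB) adds an exploration bonus to each empirical mean and plays the arm with the largest sum [2]. It assumes that every arm is always available. Zhang, Johansson and Li [1] drop this assumption. In their *graph bandit*, the arms are the nodes of a graph, and at each step the agent stays put or crosses one edge. Their algorithm, G-UCB, uses a map to plan shortest paths in episodes of growing length.

One of their benchmarks is *Local UCB*, which applies the UCB rule to the current neighborhood. They report that it tends to be caught at local maxima and that its regret looks nearly linear, and they attribute this to its lack of planning [1, Appendix F-A]. However, the bonus of a neglected neighbor grows without bound, so no local maximum can hold the agent at every step forever. This raises a question that, to our knowledge, has not been studied.

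*Does Local UCB really get trapped, and what is the smallest regret that any choice of its exploration function can achieve?*

*Contributions.* We analyze the bonus $\sqrt{f(t)/n}$ for a general exploration function $f$.

1. Almost surely, the graph does not affect the leading term of any visit count (Theorem 1).
2. In expectation, the regret acquires a term $\sum_{t\le T}\exp(-\Theta(f^{\circ k}(t)))$, where $f^{\circ k}$ is the $k$-fold composition of $f$. Every non-complete graph forces $k\ge2$, many graphs force $k=3$, and no graph forces more (Theorems 2 and 3).
3. The best regret is therefore of order $\ell_k(T)$, where $\ell_k^{\circ k}=\log$ (Corollary 1). This exceeds every power of $\log T$ and is below every positive power of $T$.
4. If the horizon is known, the same local rule has logarithmic expected regret on every connected graph (Theorem 4).

The table gives the expected regret on the worst instances.

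| Graph | $f(t)=2\log t$ | Best $f$ |
|---|---|---|
| Complete (classical [2], [3]) | $\log T$ | $\log T$ |
| Non-complete stars, cycles, and graphs of diameter at most 3 | $T/(\log T)^{\Theta(1)}$ | $\ell_2(T)$ |
| Lines and trees of diameter at least 4, square grids of side at least 5 | $T/(\log\log T)^{\Theta(1)}$ | $\ell_3(T)$ |

### A. Related work

**MAB.** Without movement constraints, the almost sure behavior of index policies is studied in [4], [5], and general exploration functions in [6]. Audibert, Munos and Szepesvári [7] and Salomon and Audibert [8] show that early bad luck makes an anytime policy oversample a suboptimal arm with probability $1/\mathrm{polylog}(T)$, and that knowing the horizon prevents this. Our lower bound starts from their mechanism, and Theorem 4 uses their horizon-dependent bonus. What is new on a graph is that oversampled nodes block the way to other nodes, so the effect compounds.

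**Bandits with local moves.** Local exploration is optimal for unimodal rewards [9], whereas we allow arbitrary local maxima. Local movement on changing graphs is studied in [10], with exploration by random walks. The "local indices" of [11] restrict the information available to an index, not the movement of the agent.

**Other related work.** Local UCB resembles the node-counting walk, which moves to a least-visited neighbor [12]. Transients whose length is an iterated exponential are known for UCB applied to tree search [13]. Functional roots of the exponential and the logarithm are classical [14].

*Notation:* Paths are simple, and their *interior* excludes the two ends. A set *separates* two nodes outside it if it meets every path between them. Unnumbered constants $c,C>0$ may change from line to line.

## II. Problem formulation

Let $G=(S,\mathcal E)$ be a finite, undirected, connected graph with $|S|\ge2$. Let $N_s$ consist of $s$ and its neighbors. The agent starts at any $s_0$ and chooses $s_{t+1}\in N_{s_t}$. Each visit to $s$ gives an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_s$. An *instance* is a choice of these distributions.

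We assume that all means are distinct, whereas [1] requires only a unique best node. Let $\delta>0$ be a lower bound on their pairwise differences. "Better" and "worse" always refer to the means. Let $s^*$ be the best node, and put
$$\mu^*=\mu_{s^*},\qquad \Delta_s=\mu^*-\mu_s,\qquad \Gamma=\sum_{s\ne s^*}\frac1{\Delta_s}.$$
With $n_t(s)=|\{1\le i\le t:s_i=s\}|$, the regret is
$$R(T)=\sum_{s}\Delta_s\,\mathbb E[n_T(s)].$$

An *exploration function* is a nondecreasing, unbounded $f:[0,\infty)\to[0,\infty)$ such that $f(t)/t$ is eventually nonincreasing and tends to $0$. The bonus of [1], [2] has $f(t)=2\log t$ for $t\ge1$.

Define $\Psi(t)=t$ on $[0,1]$ and $\Psi(t)=1+\Psi(\log t)$ for $t>1$. This standard Abel function gives the $k$-th root of the logarithm,
$$\ell_k(t)=\Psi^{-1}\big(\max\{\Psi(t)-1/k,\,0\}\big),$$
which satisfies $\ell_k^{\circ k}(t)=\log t$ for $t\ge1$.

## III. Fences and Traps

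Suppose that a node has been sampled $m$ times and that the agent then finds a better node. The old node acts as a wall until $f(t)$ has grown to order $m$. The first definition describes when local maxima can wall off another local maximum.

**Definition 1.** A *fence* consists of distinct nodes $x,y$ and a set $A$ separating them, such that $A\cup\{x,y\}$ is independent and $A$ lies in one component of $G-\{x,y\}$.

The second describes an order in which walls can be built and then reopened.

**Definition 2.** A *trap* consists of distinct nodes $x_1,\dots,x_{r+1}$, an index $2\le p\le r$, and integers $1\le\kappa_p<\dots<\kappa_r<p$, with the following properties.

- **(T1)** For $j<p$, some path from $x_j$ to $x_{j+1}$ avoids $x_1,\dots,x_{j-1}$.
- **(T2)** For $p\le j\le r$, the set $B_j=\{x_i:\kappa_j\le i<p\}$ separates $x_p$ from $x_{j+1}$.
- **(T3)** For $p\le j<r$, some path from $x_j$ to $x_{j+1}$ has no interior node $x_i$ with $i>\kappa_j$.

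The trap is *double* if $\{x_p,\dots,x_{r-1}\}$ separates $x_r$ from $x_{r+1}$.

Every non-complete graph has a trap. Take nonadjacent nodes $x,y$. List the neighbors of $x$, then $x_p=x$, then $y$, and set $r=p$ and $\kappa_p=1$.

We say that $G$ has *type 2* if it is non-complete and has no fence, and *type 3* if it has a double trap.

## IV. Local Optimistic Learning

### A. The Algorithm

Let $\bar\mu_{s,m}$ be the average of the first $m$ rewards at $s$.

> **Algorithm 1: Local UCB.** For $t=0,1,2,\dots$:
>
> 1. For $s\in N_{s_t}$, compute $U_t(s)=\bar\mu_{s,n_t(s)}+\sqrt{f(t)/n_t(s)}$, with $U_t(s)=\infty$ if $n_t(s)=0$.
> 2. Move to any $s_{t+1}\in\arg\max_{s\in N_{s_t}}U_t(s)$ and collect a reward.

### B. Main Theorems

**Theorem 1 (Almost sure behavior).** For every connected graph, instance and exploration function, almost surely
$$\lim_{T\to\infty}\frac{n_T(s)}{f(T)}=\frac1{\Delta_s^2}\qquad\text{for all }s\ne s^*.$$

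**Theorem 2 (Upper bound).** Let $k=2$ if $G$ has no fence, and $k=3$ otherwise. For every $\varepsilon>0$ and $T\ge1$,
$$R(T)\le(1+\varepsilon)\,\Gamma f(T)+C\sum_{t=1}^T e^{-c f^{\circ k}(t)}.$$
Here $c$ depends only on $|S|,\delta,\varepsilon$, and $C$ depends also on $f$.

**Theorem 3 (Lower bound).** Fix a trap, and let $k=3$ if it is double and $k=2$ otherwise. Take any Bernoulli instance with means in $(0,1)$ whose $r+1$ best nodes, in increasing order, are $x_1,\dots,x_{r+1}$. For every exploration function there is $C$ such that, for all large $t$,
$$\Pr[s_t\ne s^*]\ge e^{-Cf^{\circ k}(t)}.$$
Consequently $R(T)\ge\delta\sum_{t=1}^Te^{-Cf^{\circ k}(t)}-O(1)$.

*Proof Sketch:* The index of the chosen node can jump up, but it falls by only $O(1/f(t))$ per step. Only $O(f(t))$ steps can have an index in a band that is bounded away from all the means. Hence the index jumps over such a band only $O(1)$ times while $f$ doubles. This forces high indices to spread along edges and then persist, which leads to Theorem 1.

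For Theorem 3, consider the line $x_4-x_1-x_3-x_2-x_5$, and let $g$ be the inverse of $f$. A total of $O(L)$ unlucky rewards makes the agent settle at $x_1$, then $x_2$, then $x_3$. Roughly speaking, the first two nodes are now walls with $g(L)$ samples, so the agent stays at $x_3$ until time $g^{\circ2}(L)$. The older wall $x_1$ opens first, and the agent moves to $x_4$. Now $x_3$ is a wall, and it holds until time $g^{\circ3}(L)$.

Theorem 2 holds because this cannot be repeated. During a long confinement, the bonuses in the regions that the agent cannot reach become large. Each such region that contains a better node can then produce only one more wall, and these walls cannot separate one another from $s^*$. The full proofs are in Appendices A–C. ∎

**Corollary 1 (Usual and optimal tuning).** Let $G$ have type $k\in\{2,3\}$.

(a) Let $f(t)=2\log t$. For large $T$, every instance has $R(T)\le T/(\log^{\circ(k-1)}T)^{c}$. The instances of Theorem 3 with this $k$ have $R(T)\ge T/(\log^{\circ(k-1)}T)^{C}$.

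(b) Let $f=\rho\,\ell_k$ with $\rho\ge\rho_0(|S|,\delta)$. Then every instance has $R(T)=O(\ell_k(T))$. On the instances of Theorem 3 with this $k$, no exploration function gives $R(T)=o(\ell_k(T))$.

The upper bounds with $k=3$ hold on all connected graphs. The lower bounds with $k=2$ hold on all non-complete ones.

**Theorem 4 (Known horizon).** Replace $f(t)$ by the constant $\rho\log T$, where $\rho\ge1/2$. On every connected graph and instance,
$$R(T)\le(1+o(1))\,\rho\,\Gamma\log T.$$

Corollary 1 and Theorem 4 are proved in Appendices D and E.

**Remark 1 (Comparison with G-UCB).** The leading term of [1, Theorem 2] is $O(|S|\log T/\min_{s\ne s^*}\Delta_s)$. Theorem 4 gives $\sum_{s\ne s^*}\log T/(2\Delta_s)$ with no map, planner or episodes. The asymptotic failure of Local UCB therefore comes from combining local moves with a bonus that starts small. G-UCB keeps the advantages of needing no horizon and of having finite-time bounds polynomial in $|S|$.

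**Remark 2 (Scope).** Our results describe growth in $T$ for a fixed instance. The constants can be very large, so we make no claim about the finite-horizon curves in [1].

## V. The Benchmark Graphs

The following proposition covers the non-complete graph families simulated in [1].

**Proposition 1.**

(a) Non-complete cycles and non-complete graphs of diameter at most 3 have type 2.

(b) A graph that has a fence with $|A|=1$ has type 3. This includes all trees of diameter at least 4.

(c) Every non-complete chordal graph has type 2 or type 3.

(d) The $m\times m$ grid has type 3 for $m\ge5$.

*Proof.* (a) In a fence, $x$ and $y$ are at distance at least 4. In a cycle, a set separating $x$ from $y$ meets both components of $G-\{x,y\}$.

(b) Let $A=\{a\}$. Let $B^x$ and $B^y$ be the neighbors of $a$ in the components of $G-a$ containing $x$ and $y$. List $B^x$, then $B^y$, then $x_p=a$, $x_r=x$ and $x_{r+1}=y$, so that $r=p+1$. Paths through $a$ give (T1).

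Let $\kappa_p$ be the largest $i$ such that $\{x_i,\dots,x_{p-1}\}$ separates $a$ from $x$. Then $\kappa_p\le|B^x|$, and we set $\kappa_r=|B^x|+1$. This gives (T2), and maximality of $\kappa_p$ gives (T3). The trap is double because $a$ separates $x$ from $y$.

(c) Minimal separators in chordal graphs are cliques [15]. Hence the independent set $A$ of any fence can be reduced to one node, and (b) applies.

(d) Use coordinates in $\{0,\dots,m-1\}^2$, and take
$$x_1,\dots,x_7=(2,1),\,(1,2),\,(0,3),\,(0,1),\,(1,0),\,(m-1,m-2),\,(m-2,m-1),$$
$$x_8,\dots,x_{12}=(2,0),\,(1,1),\,(0,2),\,(0,0),\,(m-1,m-1).$$
Set $p=8$, $r=11$ and $(\kappa_8,\dots,\kappa_{11})=(1,2,4,6)$.

For (T1), join consecutive nodes by two straight segments, meeting respectively at $x_9$, $x_{10}$, $x_{10}$, $x_{11}$, $(m-1,0)$, $x_{12}$ and $(m-2,0)$. For (T2), $B_j$ contains all neighbors of $x_{j+1}$. For (T3), use the path $x_j,x_{\kappa_j},x_{j+1}$. Finally, the diagonal $\{x_8,x_9,x_{10}\}$ separates $x_{11}$ from $x_{12}$. ∎

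## VI. Conclusion and Future Work

Local UCB escapes every local maximum almost surely, but rare long confinements dominate its expected regret. Over all connected graphs, the best regret it can be tuned to achieve is the functional cube root of $\log T$.

We have not classified the graphs that have a fence but no double trap. For them, our bounds leave a gap between $k=2$ and $k=3$. Tied means and the Local Thompson Sampling benchmark of [1] also remain open.

## Appendix A: Proof of Theorem 1

Draw an infinite reward tape for each node in advance. Given the tapes, the arguments below are deterministic and hold for any tie-breaking. *Step $t$* is the move from $s_t$ to $s_{t+1}$. It *samples* $s_{t+1}$, which is *visited* at time $t+1$.

Let $g(u)=\min\{t\in\mathbb N:f(t)\ge u\}$. The assumptions on $f$ give $g(u)/u\to\infty$. For all large $u$ and all $b\ge1$, they also give
$$f(bu)\le bf(u),\qquad u\le f(g(u))\le u+1,\qquad g(bu)\ge b\,(g(u)-1).\tag{1}$$
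The last two statements follow by applying the first at $g(u)-1$.

Fix $0<w\le\delta/(8|S|)$, and put $\eta=2|S|w\le\delta/4$ and $K=10/\delta^2$. Let $M_v\ge1$ be the least integer such that $|\bar\mu_{v,m}-\mu_v|\le w$ for all $m\ge M_v$, and let $M=\max_vM_v$. Hoeffding's inequality and a union bound give
$$\Pr[M\ge x]\le Ce^{-2w^2x}.\tag{2}$$

We use the following terms.

- The *height* of $v$ is $h_t(v)=\min\{U_t(v),2\}$.
- The *level* of step $t$ is $\lambda_t=h_t(s_{t+1})=\max_{v\in N_{s_t}}h_t(v)$.
- A node $v$ is *light* at time $t$ if $n_t(v)\le Kf(t)$.
- A node $v$ is *reliable* at time $t$ if $f(t)\ge4M_v$.
- A time $t$ is *late* if $f(t)\ge C_0\sqrt M$. Here $C_0$ is a sufficiently large constant depending on $|S|,\delta,w,f$.

Three facts follow from the form of the index.

**(F1)** If $n_t(v)\le f(t)/4$, then $h_t(v)=2$. Hence every reliable node has $h_t(v)\ge\mu_v-w$.

**(F2)** If $h_t(v)\ge\mu_v+w+x$ with $x>0$, then $n_t(v)<M_v$ or $n_t(v)\le f(t)/x^2$. Taking $x=\delta/3$, a reliable node with $h_t(v)\ge\mu_v+\delta/2$ is light at times $t$ and $t+1$.

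**(F3)** Step $t$ lowers the height of the sampled node by at most $8/f(t)$, and lowers no other height. Since staying is allowed, $\lambda_{t+1}\ge\lambda_t-8/f(t)$.

To check (F3), let $v$ be the sampled node and $m=n_{t+1}(v)$. If $m\le f(t)/4$, its new height is 2. Otherwise $h_{t+1}(v)\ge(1-1/m)h_t(v)\ge h_t(v)-8/f(t)$.

**Jumps of the level**

Call $\theta$ *free* if, for every $v$, either $\theta\le\mu_v-w$ or $\theta\ge\mu_v+3w$. Step $t$ is a *jump over $\theta$* if $\lambda_t<\theta-w$ and $\lambda_{t+1}\ge\theta$. The *window* $I_u$ is the set of steps with $u\le f(t)<2u$.

The next two lemmas use only that $f$ is nondecreasing. They do not need distinct means.

**Lemma 1.** If $\theta$ is free and $u\ge8/w$, then $I_u$ contains at most $C_1(1+M/u)$ jumps over $\theta$, where $C_1=64|S|/w^3$.

*Proof.* Suppose a step of $I_u$ has level in $[\theta-w,\theta)$ and samples a node $v$ with $n_t(v)\ge M$. Then $h_t(v)\ge\mu_v-w$, so freeness forces $\theta\ge\mu_v+3w$. By (F2), $n_t(v)\le2u/w^2$. Thus at most $|S|(M+2u/w^2+1)$ steps of $I_u$ have level in this band.

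Between two consecutive jumps in $I_u$, the level falls from at least $\theta$ to below $\theta-w$. By (F3), this takes at least $\lfloor wu/8\rfloor\ge wu/16$ steps in the band. The number of jumps is therefore at most $1+16|S|(M+2u/w^2+1)/(wu)$, which is at most $C_1(1+M/u)$. ∎

**Lemma 2 (Heights spread along edges).** Let $t_0$ be late, let $\theta$ be free, and let $v,y$ be adjacent. Suppose that $h_t(v)\ge\theta$ for all $t\ge t_0$. Call a step $t\ge t_0$ *low* if it samples $y$ at a level below $\theta-w$.

(a) For $u\ge f(t_0)$, the window $I_u$ has at most $C_1(1+M/u)\le u/16$ low steps.

(b) If $h_{t_0}(y)\ge\theta-w$, then $h_t(y)\ge\theta-2w$ for all $t\ge t_0$.

(c) In any case, $h_t(y)\ge\theta-2w$ whenever $f(t)\ge8\max\{f(t_0),n_{t_0}(y)\}$.

*Proof.* Write $u_0=f(t_0)\ge C_0\sqrt M$.

(a) After a low step $t$, the agent is adjacent to $v$, so $\lambda_{t+1}\ge\theta$. Every low step is thus a jump, and Lemma 1 applies. The second inequality holds for large $C_0$.

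(b) Fix $t$, and let $t'$ be the last time in $[t_0,t]$ with $h_{t'}(y)\ge\theta-w$. Every step strictly between $t'$ and $t$ that samples $y$ is low. By (F3) and (a), the total loss of height since $t'$ is at most
$$\frac8{u_0}+\sum_{j\ge0}\frac{8C_1}{2^ju_0}\Big(1+\frac M{2^ju_0}\Big)\le\frac{8+16C_1}{u_0}+\frac{16C_1M}{u_0^2}\le w.$$

(c) If $h_{t'}(y)\ge\theta-w$ for some $t'\in[t_0,t]$, apply (b) from $t'$. Otherwise every sample of $y$ at a step in $[t_0,t)$ is low. Summing (a) over the windows $I_{2^ju_0}$ shows that there are at most $f(t)/8$ of them. Then $n_t(y)\le f(t)/4$, so $h_t(y)=2\ge\theta$, a contradiction. ∎

For a node $z$ and $0\le j<|S|$, put $\theta_j(z)=\mu_z-(2j+1)w$. These numbers are free, and $\theta_j(z)-w\ge\mu_z-\eta$.

**Lemma 3.** Let $t_0$ be late, and let $z$ be reliable at $t_0$.

(a) If $s_{t_0}=z$, then $\lambda_t\ge\mu_z-\eta$ for all $t\ge t_0$. Hence every worse node $v$ that is reliable at $t_0$ is light at each visit after $t_0$. In particular, from $t_0$ on such a node stays light once it is light, and
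$$n_t(v)\le\max\{n_{t_0}(v),Kf(t)\}.$$

(b) If $H\ni z$ is connected and $h_{t_0}=2$ on $H$, then $h_t\ge\mu_z-\eta$ on $H$ for all $t\ge t_0$.

*Proof.* By (F1), $h_t(z)\ge\theta_0(z)$ for all $t\ge t_0$.

(a) List the nodes visited from $t_0$ on as $v_0=z,v_1,\dots$, in order of first visit. We show by induction that $v_j$ has height at least $\theta_j(z)$ from the step that first enters it onward. That step starts at some $v_i$ with $i<j$. Since the agent could have stayed, $v_j$ is then at least as high as $v_i$. Lemma 2(b) with $\theta=\theta_{j-1}(z)$ completes the induction.

It follows that $\lambda_t\ge h_t(s_t)\ge\mu_z-\eta$. The remaining claims follow from (F2).

(b) Apply Lemma 2(b) successively along paths in $H$ that start at $z$. ∎

**Lemma 4 (Escape).** Let $t_0$ be late, and let $a,z$ be reliable at $t_0$ with $\mu_a<\mu_z$. Put $C_2=2(9K)^{|S|}$ and $t'=g(C_2f(t_0))$. Suppose that:

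- some path from $z$ to $a$ has an interior that is light throughout $[t_0,t']$;
- every node other than $a,z$ is light at each of its visits in $(t_0,t']$.

Then $z$ is visited in $(t_0,t']$.

*Proof.* Write the path as $z=v_0,\dots,v_l,a$. Put $t^{(0)}=t_0$ and $t^{(j+1)}=g(8Kf(t^{(j)}))$. For $j\le l$, (1) gives
$$f(t^{(j)})\le(9K)^jf(t_0)<u:=C_2f(t_0)/2.$$
By Lemma 2(c) and induction, $h_t(v_j)\ge\theta_j(z)$ for all $t\ge t^{(j)}$.

The window $I_u$ has $g(2u)-g(u)\ge g(u)-2$ steps. By Lemma 2(a), at most $u/16$ of them sample $a$ at a level below $\theta_l(z)-w$. Any other sample of $a$ leaves it light, by (F2). Samples of nodes other than $a,z$ leave them light by assumption.

Hence at most $u/16+|S|K(2u+1)$ steps of $I_u$ sample a node other than $z$. For large $C_0$, this is less than $g(u)-2$. ∎

**Records**

Let $t_*=g(4M+C_0^2)$. From $t_*$ on, all times are late and all nodes are reliable. Put $\sigma_1=t_*$ and $z_1=s_{t_*}$. If $z_i\ne s^*$, let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which the agent visits a node better than $z_i$, and call that node $z_{i+1}$.

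With $C_3=C_2+1$, we have the following escape rule.

**(E)** If, at some time $t\ge\sigma_i$, a path from $z_i$ to a better node has a light interior, then $f(\sigma_{i+1})\le C_3f(t)$.

To see this, cut the path at its first node better than $z_i$. Its interior then stays light by Lemma 3(a). If $\sigma_{i+1}>g(C_2f(t))$, Lemma 3(a) also gives the second hypothesis of Lemma 4. That lemma then yields a contradiction.

By Lemma 3(a), all nodes worse than $z_i$ are light from time $g(\sigma_i)$ on. So (E) shows that each record time is finite, and the last record is $s^*$. Let $\sigma^*$ be its time. From then on the level is at least $\mu^*-\eta$, so (F2) gives
$$n_T(v)\le\min\{\sigma^*,T\}+M+1+\frac{f(T)}{(\Delta_v-2\eta)^2}\qquad(v\ne s^*).\tag{3}$$
Almost surely, $M$ is finite for every $w$. Letting $w\to0$ proves $\limsup_T n_T(v)/f(T)\le\Delta_v^{-2}$.

**The lower limit**

We use induction on the distance from $v$ to $s^*$. Let $y$ be a neighbor of $v$ that is closer to $s^*$. Either $y=s^*$ and $n_t(y)\sim t$, or $n_t(y)\sim f(t)/\Delta_y^2$ by induction.

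In both cases $h_t(y)\to\mu^*$. Also, for fixed $\gamma\in(1/2,1)$, the number of steps in $[g(\gamma f(T)),T)$ that sample $y$ tends to infinity. For $y=s^*$ this uses $g(\gamma f(T))\le\gamma T+1$, which follows from (1).

Suppose that $n_T(v)\le f(T)/(\Delta_v+\varepsilon)^2$ for some $\varepsilon>0$ and infinitely many $T$. Choose $\gamma$ and $w$ with $\sqrt\gamma\,(\Delta_v+\varepsilon)\ge\Delta_v+4w$. For large such $T$,
$$h_t(v)\ge\theta:=\mu^*+3w\qquad\text{for all } g(\gamma f(T))\le t\le T.$$
Each of the above samples of $y$ is then a jump over the free value $\theta$, and all lie in $I_{\gamma f(T)}$. This contradicts Lemma 1. ∎

## Appendix B: Proof of Theorem 2

We show that
$$f^{\circ k}(\sigma^*)\le Cf(t_*),\tag{4}$$
where $C$ depends only on $|S|$ and $\delta$.

This suffices. Since $f(t_*)\le4M+C_0^2+1$, (2) and (4) give $\Pr[\sigma^*\ge t]\le C'e^{-cf^{\circ k}(t)}$, with $c$ independent of $f$. Choose $w$ so that $(1-2\eta/\delta)^{-2}\le1+\varepsilon$. The theorem follows by taking expectations in (3) and using $\mathbb E\min\{\sigma^*,T\}=\sum_{t=1}^T\Pr[\sigma^*\ge t]$.

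Put $t_1=g(8t_*)$. Call a node a *peak* if it is better than all its neighbors. The peaks form an independent set. We need two observations.

**(P1)** From $t_1$ on, every non-peak is light. This follows from (F2) and Lemma 2(c), applied at $t_*$ with a better neighbor $v$ and $\theta=\mu_v-w$.

**(P2)** At times in $[t_1,\sigma_{i+1})$, every node outside $\{z_1,\dots,z_i\}$ is light. Indeed, it had at most $t_*$ samples at time $t_*$. At each later visit before $\sigma_{i+1}$ it was worse than the current record, so Lemma 3(a) applies.

**Graphs with no fence**

Let $z_i\ne s^*$ and $t=\max\{t_1,\sigma_i\}$. We claim that $f(\sigma_{i+1})\le C_3f(t)$, and may assume $t<\sigma_{i+1}$. If $z_i$ is not a peak, apply (E) to a single edge.

Otherwise, let $A$ be the set of peaks among $z_1,\dots,z_{i-1}$. The set $A\cup\{z_i,s^*\}$ is independent. Moreover, $A$ lies on the walk during $[t_*,\sigma_i)$, which avoids $z_i$ and $s^*$. Since there is no fence, some path from $z_i$ to $s^*$ avoids $A$. Its interior is light by (P1) and (P2), so (E) proves the claim.

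There are at most $|S|$ records, so $f(\sigma^*)\le Ct_*$. Applying $f$ and (1) gives (4) with $k=2$.

**General graphs**

Put $F_i=\max\{f(t_1),f(\sigma_i)\}$. If $f(\sigma_{i+1})\le5KC_3F_i$ for all $i$, then $f(\sigma^*)\le Ct_*$. Since $f(t_*)\le t_*$, this implies (4) with $k=3$.

Otherwise, take the first $i$ with
$$f(\sigma_{i+1})>5KC_3F_i.\tag{5}$$
Then $F_i\le Ct_*$. Put $t_2=\max\{t_1,\sigma_i\}$ and $t_3=g(4KF_i)$. We have $f(t_3)\le5KF_i$ and $t_2<t_3<\sigma_{i+1}$.

Let $W$ be the set of nodes visited during $[t_*,\sigma_i)$. It is connected or empty, it contains $z_1,\dots,z_{i-1}$, and all its nodes are worse than $z_i$. Call a component of $G-W$ *rich* if it contains a node better than $z_i$.

We claim that a rich component $H$ does not contain $z_i$ and is not visited during $[t_2,t_3]$. By (P2), the nodes of $H\setminus\{z_i\}$ are light throughout this interval. If $z_i\in H$, then (E) contradicts (5). If $s_t\in H$ for some $t\in[t_2,t_3]$, join $z_i$ to $H$ by the walk during $[\sigma_i,t]$. By Lemma 3(a), the nodes of that walk other than $z_i$ are light at time $t$. Again (E) contradicts (5).

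Every node of a rich component therefore has $n_{t_3}\le KF_i\le f(t_3)/4$, and so has height 2 at time $t_3$. By Lemma 3(b) and (F2), *every node of a rich component, except its best node, is light from $t_3$ on.* In addition, by Lemma 3(a), all nodes worse than $z_i$ are light from $t_4=g(t_3)$ on. This includes all of $W$.

From $t_4$ on, every record $z_j\ne s^*$ with $j\ge i$ therefore has a path with light interior to a better node.

- If $j=i$, take any path to $s^*$ and cut it at its first node better than $z_i$.
- If $j>i$, then $z_j$ lies in a rich component $H$. If it is not the best node of $H$, take a path in $H$ to that node.
- If $z_j$ is the best node of $H$, then $s^*$ lies in another rich component $H^*$. Take a path to $s^*$ in the connected set $H\cup W\cup H^*$.

By (E), $f(\sigma_{j+1})\le C_3\max\{f(t_4),f(\sigma_j)\}$ for all these $j$. Hence $f(\sigma^*)\le Ct_3$. Since $f(t_3)\le Ct_*$, two applications of $f$ and (1) give (4) with $k=3$. ∎

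## Appendix C: Proof of Theorem 3

Decrease $\delta$ if necessary so that $\delta\le\mu_{x_1}$, and take $w=\delta/(8|S|)$. Call the nodes outside the trap *ordinary*. Let $L$ be a large parameter. No constant below depends on $L$.

**The schedule**

We will make the agent spend most of its time at $x_j$ while $f(t)$ runs from $\alpha_j$ to $\beta_j$. Put $Q=24KC_2/w$ and $\alpha_1=L$, and define
$$\beta_j=8Q^2\alpha_j,\qquad\alpha_{j+1}=Q\beta_j\qquad(j<p),$$
$$\beta_j=g(\beta_{\kappa_j})/Q\quad(p\le j\le r),\qquad\alpha_{j+1}=Q\,g(\alpha_{\kappa_j+1})\quad(p\le j<r).$$
For large $L$,
$$\beta_j\ge4\alpha_j,\qquad\alpha_{j+1}\ge Q\beta_j.\tag{6}$$
This is clear for $j<p$. Next, $\beta_p\ge g(L)/Q$ while $\alpha_p=O(L)$. For $p\le j<r$ we have $\alpha_{j+1}\ge Qg(\beta_{\kappa_j})\ge Q\beta_j$. Finally, $\kappa_j+1\le\kappa_{j+1}<p$, so (1) gives
$$\beta_{j+1}\ge g(8Q^2\alpha_{\kappa_j+1})/Q\ge4\alpha_{j+1}.$$

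**The unlucky event**

For $2\le l\le r+1$, put $\omega_l=\min\{\beta_{l-1},\alpha_p\}$ and $L_l=\lceil K\omega_l\rceil$. Let $\Omega_L$ be the event that both of the following hold.

- For each $l\ge2$, the tape of $x_l$ starts with $L_l$ zeros.
- After these initial segments are deleted, on every tape the average of the first $m$ entries is within $w/2$ of the mean for all $m\ge M_0$.

Choose the constant $M_0$ so that the second condition has probability at least $1/2$. The two conditions are independent and $L_l=O(L)$, so
$$\Pr[\Omega_L]\ge e^{-CL}.\tag{7}$$

Assume $\Omega_L$ from now on. We have $M_v\le M_0$ for $x_1$ and for the ordinary nodes. For $l\ge2$,
$$M_{x_l}\le M_0+\lceil2L_l/w\rceil\le3K\omega_l/w.$$
Thus $x_l$ is reliable once $f(t)\ge12K\omega_l/w$. Since $M=O(L)$, every time with $f(t)\ge L/2$ is late.

**The first stop**

Consider modified tapes on which $x_2,\dots,x_{r+1}$ give only zeros and have mean 0. Define a run on them that copies the true run until one of these nodes has $L_2$ samples, and then continues by Algorithm 1. For the modified tapes, $M\le M_0$ and the values $\theta_j(x_1)$ are free.

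Apply Lemma 2(c) along paths from $x_1$, using $n_t(\cdot)\le t$. After a time independent of $L$, all heights in the modified run are at least $\mu_{x_1}-\eta$. By (F2), all nodes other than $x_1$ are light from then on. Since $K(\alpha_1+1)<L_2$, the two runs agree up to time $g(\alpha_1)$.

In the true run, therefore, all nodes other than $x_1$ are light at time $g(\alpha_1)$. They account for only $O(L)$ visits, so $x_1$ is visited at some time $\tau_1\in[g(\alpha_1/2),g(\alpha_1)]$. By Lemma 3(a), the level is at least $\mu_{x_1}-\eta\ge\delta/2$ from then on. The same lemma shows that ordinary nodes are light from $g(\alpha_1)$ on. Moreover,
$$x_l\text{ is light throughout }[g(\alpha_1),g(\omega_l)]\qquad(l\ge2).\tag{8}$$
Indeed, if $x_l$ is light at a time $t<g(\omega_l)$ in this interval, it has shown only zeros. Sampling it then requires $n_t(x_l)\le4f(t)/\delta^2$, which leaves it light.

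**The remaining stops**

We prove the following two statements by induction on $j=1,\dots,r$.

- **(V$_j$)** The agent visits $x_j$ at a late time $\tau_j\le g(\alpha_j)$ at which $x_j$ and all worse nodes are reliable. If $j>1$, then $\tau_j>g(\beta_{j-1})$.
- **(N$_j$)** $n_{g(\beta_j)}(x_j)\ge g(\beta_j)/2$.

We have just proved (V$_1$).

First we record a consequence that is available as soon as (V$_p$) and (N$_1$), …, (N$_{p-1}$) are known. For $p\le j\le r$, each node of $B_j$ has at least
$$g(\beta_{\kappa_j})/2=Q\beta_j/2>K(\beta_j+1)$$
samples at time $\tau_p$. By Lemma 3(a), it cannot be visited during $[\tau_p,g(\beta_j)]$. Hence (T2) gives
$$x_{j+1}\text{ is not visited during }[\tau_p,g(\beta_j)]\qquad(p\le j\le r).\tag{9}$$
From that point of the induction on, (8) holds with $\beta_{l-1}$ in place of $\omega_l$.

*Proof of (N$_j$).* During $(g(\alpha_j),g(\beta_j)]$, nodes worse than $x_j$ are light at each visit, by Lemma 3(a). Better nodes are light by (8) if $j<p$, and by its extension if $j\ge p$. By (1) and (6), for large $L$,
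$$n_{g(\beta_j)}(x_j)\ge g(\beta_j)-g(\alpha_j)-|S|K(\beta_j+1)\ge g(\beta_j)/2.$$

*Proof of (V$_{j+1}$), for $j<r$.* Apply Lemma 4 with $a=x_j$, $z=x_{j+1}$ and $t_0=g(\alpha_{j+1}/(2C_2))$. Its interval ends by time $g(\alpha_{j+1})$. We check the hypotheses.

By (6), $f(t_0)\ge12K\beta_j/w$. So $t_0\ge g(\beta_j)$, and $x_{j+1}$ and all worse nodes are reliable at $t_0$.

Nodes worse than $x_j$ are light at each visit, by Lemma 3(a). Nodes $x_l$ with $l>j+1$ are light up to time $g(\alpha_{j+1})$, by (8) if $j<p$ and by its extension if $j\ge p$.

If $j<p$, the path from (T1) has a light interior, since its interior nodes are ordinary or of the form $x_l$ with $l>j+1$. If $j\ge p$, use the path from (T3). Its interior nodes are ordinary or of the form $x_i$ with $i\le\kappa_j$. For the latter, (V$_{\kappa_j+1}$) and Lemma 3(a) give
$$n_t(x_i)\le\max\{g(\alpha_{\kappa_j+1}),Kf(t)\}.$$
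Since $f(t_0)\ge g(\alpha_{\kappa_j+1})$, they are light from $t_0$ on. Lemma 4 now gives (V$_{j+1}$), which completes the induction.

**Choice of $L$**

Fix a large time $t$. For $k=2$, take $L=2Qf^{\circ2}(t)$. By (1), $f(Qf(t))<L$, so $\beta_r\ge g(L)/Q>f(t)$. Also $\alpha_p=O(L)\le f(t)$. Thus $\tau_p\le t<g(\beta_r)$, and (9) shows that $s_t\ne s^*$.

For a double trap, take $L=4KQf^{\circ3}(t)$. Applying (1) twice gives first $\beta_p\ge g(L)/Q>2Kf^{\circ2}(t)$, and then $g(\beta_p)>2Kf(t)$. As before, $\tau_p\le t$. If $t\le\tau_r$, then (9) gives $s_t\ne s^*$.

Otherwise, each of $x_p,\dots,x_{r-1}$ has at least $g(\beta_p)/2>Kf(t)$ samples at time $\tau_r$. By Lemma 3(a), none of them is visited during $[\tau_r,t]$. They separate $x_r$ from $s^*$, so again $s_t\ne s^*$.

In both cases $L=O(f^{\circ k}(t))$, and (7) proves the theorem. ∎

## Appendix D: Proof of Corollary 1

(a) For $f(t)=2\log t$, we have $f^{\circ k}(t)\sim2\log^{\circ k}t$. Substitute this into Theorems 2 and 3. For the upper bound, bound the terms with $t\le\sqrt T$ by 1. For the lower bound, keep the terms with $t\ge T/2$.

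(b) We first check that $\ell=\ell_k$ is an exploration function. It is nondecreasing and unbounded. The function $\Psi$ is continuously differentiable with nonincreasing derivative. Hence $t\Psi'(t)=\Psi'(\log t)$ is nonincreasing for $t\ge1$. For large $t$ we have $1\le\ell(t)\le t$, so
$$\frac{t\,\ell'(t)}{\ell(t)}=\frac{t\,\Psi'(t)}{\ell(t)\,\Psi'(\ell(t))}\le1.$$
Thus $\ell(t)/t$ is eventually nonincreasing. Its limit is 0, because $\ell^{\circ k}=\log$.

The functions $\ell$ and $\log$ commute for large arguments, so $\log\ell(T)=\ell(\log T)$. Since $\ell(t)=o(t)$, this gives $\ell(T)=T^{o(1)}$. Since $\log t=\ell^{\circ(k-1)}(\ell(t))=o(\ell(t))$, it also shows that $\ell(T)$ exceeds every power of $\log T$.

If $f=\rho\ell$ with $\rho\ge1$, then $f^{\circ k}(t)\ge\rho\log t$. The constant $c$ in Theorem 2, taken with $\varepsilon=1$, does not depend on $f$. So the sum there is bounded once $\rho\ge2/c$, and $R(T)=O(\ell(T))$.

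Conversely, suppose that $R(T)=o(\ell(T))$ on an instance of Theorem 3. Theorem 1 and Fatou's lemma give $\liminf_T R(T)/f(T)\ge\Gamma$, so $f=o(\ell)$. For large $T$ it follows that
$$f^{\circ k}(T)\le f\big(\ell^{\circ(k-1)}(T)\big)=o(\log T).$$
Theorem 3 now gives $R(T)\ge T^{1-o(1)}$, which contradicts $\ell(T)=T^{o(1)}$. ∎

## Appendix E: Proof of Theorem 4

Put $F=\rho\log T$ and fix $w$. Lemmas 1 and 2 hold for the constant function $F$, with $C_0$ depending only on $|S|$ and $w$. Consider the event that $M\le(F/C_0)^2$ and
$$\bar\mu_{s^*,m}+\sqrt{F/m}\ge\mu^*-w\qquad\text{for all }m\ge1.$$
By (2) and Hoeffding's inequality, it fails with probability at most
$$Ce^{-2w^2F^2/C_0^2}+\sum_{m\ge1}e^{-2F-2mw^2}=O(1/T).$$

On this event, time 0 is late and $h_t(s^*)\ge\theta_0(s^*)$ for all $t$. All heights start at 2. Applying Lemma 2(b) along paths from $s^*$ gives $h_t(v)\ge\mu^*-\eta$ for all $v$ and $t$. By (F2), $n_T(v)\le M+F/(\Delta_v-2\eta)^2$ for $v\ne s^*$. Since $\mathbb E[M]$ is finite and independent of $T$,
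$$R(T)\le\sum_{v\ne s^*}\frac{\Delta_v\,\rho\log T}{(\Delta_v-2\eta)^2}+O(1).$$
Dividing by $\log T$, letting $T\to\infty$ and then letting $w\to0$ completes the proof. ∎
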